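# Why does enforcing fairness undo subpopulation shift? An elementary proof and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maity, Mukherjee, Yurochkin and Sun gave a normal cone condition for fair risk minimization on biased data to recover the Bayes model of the target domain. We give an elementary proof of their characterization, after a correction that cannot be avoided. The proof removes the fairness constraints one at a time, and each step mixes two models and takes a supremum. It uses no optimality conditions, separation theorem or topology. As published, the "only if" direction is false, and we give a counterexample with threshold classifiers. Under exactly the published assumptions, we prove the equivalence with the normal cone taken over the models that can occur in a fair mixture. This yields the published statement unchanged in standard settings, including unrestricted classification with the 0–1 loss.

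## 1 Introduction

A model trained on data with few examples from some demographic group often serves that group poorly. The error rates of commercial gender classifiers are a well-known case [6]. A popular remedy is to constrain the model to perform equally well across groups during training.

Maity et al. [9] ask when this remedy recovers the best model for the *target domain*. Their main result [9, Theorem 4.3] states that it does so if and only if the shift satisfies a normal cone condition. Their proof invokes the optimality conditions of a convex program. The substance of those conditions is the existence of Lagrange multipliers, which the proof takes for granted and which is usually obtained from separation theorems.

In this paper, we construct the multipliers directly. Our contributions are:

1. We show that the multiplier for one parity constraint is found by mixing two models with opposite disparities (Lemma 1).
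2. We show that the published condition is not necessary for recovery under the published assumptions (Proposition 2). The statement therefore cannot be proved word for word.
3. We prove the equivalence, with no added assumption, after discarding the models that cannot occur in a fair mixture (Theorem 4). The proof is a repeated application of Lemma 1. The published statement follows in standard settings (Corollary 5). In general, the published condition characterizes recovery by a finite fairness *penalty* (Proposition 6).

The takeaway is that the possibility of randomizing between two models is all the convex analysis that the theorem needs. The complete proof of the main theorem is Appendix A.1.

## 2 Problem setup

We work in the setting of [9]. An example has features $X$, a label $Y\in\mathcal Y$, a sensitive attribute $A\in\mathcal A$ and a discriminative attribute $V\in\mathcal V$. The sets $\mathcal A$ and $\mathcal V$ are finite, except in Appendix B. The training and target distributions are $\widetilde P$ and $P^*$, and their $(A,V)$-marginals are $\widetilde p,p^*\in\mathbb R^{\mathcal A\times\mathcal V}$.

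Given a loss $\ell$, the **risk profile** of a model $h\in\mathcal H$ is the array
$$R(h)_{a,v}=\mathbb E[\ell(h(X),Y)\mid A=a,V=v].$$
The risk set is $\mathcal R=\{R(h):h\in\mathcal H\}$. A profile is **fair** (it satisfies conditional risk parity) if it lies in the subspace
$$\mathcal F=\{R\in\mathbb R^{\mathcal A\times\mathcal V}:R_{a,v}=R_{a',v}\text{ for all }a,a',v\}.$$
We list the disparities $R\mapsto R_{a,v}-R_{a',v}$ as $g_1,\dots,g_m$, so that $\mathcal F=\{g_1=\dots=g_m=0\}$.

The assumptions of [9, Theorem 4.3] are as follows.

- **(A1)** $\mathcal R$ is convex.
- **(A2)** Each model has the same risk profile under $\widetilde P$ and $P^*$.
- **(A3)** Every minimizer of $\langle p^*,\cdot\rangle$ over $\mathcal R$ is fair.

By (A2), the training and target risks of a profile $R$ are $\langle\widetilde p,R\rangle$ and $\langle p^*,R\rangle$. Let $R^*$ minimize the target risk over $\mathcal R$. **Fair risk minimization (FRM)** is the problem
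$$\min_{R\in\mathcal R\cap\mathcal F}\ \langle\widetilde p,R\rangle. \tag{1}$$
As in the proof in [9], FRM **recovers** $R^*$ if $R^*$ is an optimal point of (1). Equivalently, the excess training risk
$$f(R)=\langle\widetilde p,R-R^*\rangle$$
is nonnegative on $\mathcal R\cap\mathcal F$.

## 3 Enforcing a single parity constraint

We begin with one constraint, because this case contains the whole idea.

**Lemma 1.** *Let $\mathcal C$ be a convex subset of a real vector space, let $\varphi:\mathcal C\to\mathbb R$ be convex, and let $g$ be a linear functional. Assume that*

1. *$\varphi\ge0$ on $\mathcal C\cap\{g=0\}$;*
2. *on $\mathcal C$, the functional $g$ either takes both signs or vanishes identically.*

*Then $\varphi\ge\lambda g$ on $\mathcal C$ for some $\lambda\in\mathbb R$.*

Think of $\varphi/g$ as excess risk per unit of disparity. Two models that favor opposite groups have a fair mixture, and that mixture has nonnegative excess risk. This forces all the ratios with $g<0$ to lie below all the ratios with $g>0$. Any number in between is a multiplier.

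## 4 Enforcing conditional risk parity

### 4.1 The cone condition

For a convex set $\mathcal C$ containing $R^*$, the normal cone is
$$\mathcal N_{\mathcal C}(R^*)=\{Z:\langle Z,R-R^*\rangle\le0\text{ for all }R\in\mathcal C\}.$$
Let $\Pi_{\mathcal F}$ be the orthogonal projection onto $\mathcal F$. We say that the **cone condition holds on $\mathcal C$** if
$$\Pi_{\mathcal F}(p^*-\widetilde p)-p^*\in\mathcal N_{\mathcal C}(R^*)+\mathcal F^\perp. \tag{2}$$
The **published statement** [9, Theorem 4.3] is that, under (A1)–(A3), FRM recovers $R^*$ if and only if the cone condition holds on $\mathcal R$.

### 4.2 The published condition may not be necessary

Lemma 1 excludes the case in which all unfair models favor the same group. In that case a multiplier need not exist.

**Proposition 2.** *There is a binary classification problem with two groups, $V=Y$, the 0–1 loss and a compact risk set, such that*

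1. *(A1)–(A3) hold, and $R^*$ is the profile of the Bayes classifier of $P^*$;*
2. *$R^*$ is the unique solution of (1);*
3. *the cone condition fails on $\mathcal R$, even if the right side of (2) is replaced by its closure.*

The models in the example are randomized threshold rules. Lowering the Bayes threshold by $\varepsilon$ reduces the training risk by order $\varepsilon$, but creates a disparity of order only $\varepsilon^2$. No other model cancels this disparity, so the hard constraint forbids the move. No finite multiplier can do so.

The step of [9] that fails is the dual feasibility claim in the "only if" direction. It amounts to the rule $\mathcal N_{\mathcal R\cap\mathcal F}(R^*)=\mathcal N_{\mathcal R}(R^*)+\mathcal F^\perp$, which does not follow from (A1)–(A3).

### 4.3 When does fair risk minimization recover the Bayes model

The offending models in Proposition 2 play no part in FRM, because no fair randomized rule uses them. Removing such models is the only correction needed.

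**Definition 3.** A profile $R\in\mathcal R$ is **balanceable** if $R+cS\in\mathcal F$ for some $S\in\mathcal R$ and $c>0$. We call $S$ a **partner** of $R$, and write $\mathcal R_0$ for the set of balanceable profiles.

In other words, the mixture $(R+cS)/(1+c)$ is fair. A fair profile is its own partner. Hence replacing $\mathcal R$ by $\mathcal R_0$ changes neither the problem (1) nor, by (A3), the minimizers of the target risk.

**Theorem 4.** *Under (A1)–(A3), FRM recovers $R^*$ if and only if*
$$\Pi_{\mathcal F}(p^*-\widetilde p)-p^*\in\mathcal N_{\mathcal R_0}(R^*)+\mathcal F^\perp.$$

Since $\mathcal N_{\mathcal R}(R^*)\subseteq\mathcal N_{\mathcal R_0}(R^*)$, Theorem 4 contains the published "if" direction in full. It is exactly the published statement whenever $\mathcal R_0=\mathcal R$, as in the first two cases below.

**Corollary 5.** *Under (A1)–(A3), the published statement holds in each of the following cases.*

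1. *$\mathcal Y=\mathbb Z/K\mathbb Z$ with $K\ge2$, the class $\mathcal H$ is closed under $h\mapsto h+1$, and either $\ell$ is the 0–1 loss or $V=Y$.*
2. *The relative interior of $\mathcal R$ contains a fair profile.*
3. *$\mathcal R$ is the convex hull of finitely many profiles.*
4. *$\widetilde p-p^*\in\mathcal F^\perp$. In this case FRM always recovers $R^*$.*

**Risk parity.** If $V$ is constant, then $\mathcal F^\perp$ consists of the arrays with sum zero, so every shift falls under case 4. That case is [9, Corollary 4.4].

**Conditional risk parity.** Case 1 covers the class of all randomized classifiers on a finite label set. For binary labels, its closure requirement says only that predictions may be flipped. It therefore also covers mixtures of half-space classifiers.

Lemma 1 also identifies what the published condition means in general.

**Proposition 6.** *Under (A1)–(A3), the cone condition holds on $\mathcal R$ if and only if, for some finite $L\ge0$, the profile $R^*$ minimizes $\langle\widetilde p,R\rangle+L\sum_k|g_k(R)|$ over $\mathcal R$.*

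Thus the published statement fails precisely when the hard constraint recovers $R^*$ but no finite penalty does.

### 4.4 Related work

Risk profiles and condition (2) are due to Maity et al. [9], whose proof also reduces the left side of (2) modulo $\mathcal F^\perp$. Blum and Stangl [4] proved an earlier recovery theorem for equal opportunity, which Sharma and Deshpande [13] reproved and extended. Asiaee and Aryan [1] compare fairness constraints with reweighting under subpopulation shift. We know of no earlier correction or elementary proof of the theorem of [9].

The standard way to complete the argument of [9] is to assume case 2 of Corollary 5 and apply the normal cone intersection rule [12, Corollary 23.8.1]. The streamlined proof of this rule by Mordukhovich and Nam [10] passes through the calculus of relative interiors, Euclidean projection, a compactness argument and proper separation. Haeser and Santos [7] obtain multipliers for smooth problems by penalization and a limiting argument. Our proof needs none of these tools, and it does not assume case 2.

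The ingredients we use are classical. Lemma 1 is a form of the one-dimensional extension step of Helly [8] and M. Riesz [11], familiar from the Hahn–Banach theorem. Induction on the constraints appears in algebraic proofs of Farkas' lemma [2], and pairing points of opposite sign is the idea of Fourier–Motzkin elimination. Passing to $\mathcal R_0$ is an instance of the facial reduction of Borwein and Wolkowicz [5]. Proposition 6 is an instance of the known link between multipliers and exact penalties [3]. Our contribution is the counterexample and the assembly of these ideas into a short proof, in which partners take the place of faces and relative interiors.

## 5 Summary and discussion

The recovery theorem of [9] rests on the fact that two models with opposite disparities can be mixed to cancel the disparity. Using this fact once per constraint proves the theorem. It also exposes the one obstruction to the published statement, namely models whose disparities cannot be cancelled. For a restricted model class, failure of the published condition should therefore not be read as failure of FRM. The condition should be checked on the balanceable models.

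## References

[1] A. Asiaee and K. Aryan. Fix representation (optimally) before fairness: finite-sample shrinkage population correction and the true price of fairness under subpopulation shift. arXiv:2602.05707, 2026.

[2] D. Bartl. A short algebraic proof of the Farkas lemma. *SIAM J. Optim.* 19:234–239, 2008.

[3] D. P. Bertsekas. Necessary and sufficient conditions for a penalty method to be exact. *Math. Programming* 9:87–99, 1975.

[4] A. Blum and K. Stangl. Recovering from biased data: can fairness constraints improve accuracy? *FORC*, 2020.

[5] J. M. Borwein and H. Wolkowicz. Characterization of optimality for the abstract convex program with finite dimensional range. *J. Austral. Math. Soc. Ser. A* 30:390–411, 1981.

[6] J. Buolamwini and T. Gebru. Gender Shades: intersectional accuracy disparities in commercial gender classification. *Conference on Fairness, Accountability and Transparency*, 2018.

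[7] G. Haeser and D. O. dos Santos. A simple proof of existence of Lagrange multipliers. arXiv:2402.05335, 2024.

[8] E. Helly. Über lineare Funktionaloperationen. *Sitzungsber. Akad. Wiss. Wien* 121:265–297, 1912.

[9] S. Maity, D. Mukherjee, M. Yurochkin and Y. Sun. Does enforcing fairness mitigate biases caused by subpopulation shift? *NeurIPS*, 2021. arXiv:2011.03173.

[10] B. S. Mordukhovich and N. M. Nam. Geometric approach to convex subdifferential calculus. arXiv:1504.06004, 2015.

[11] M. Riesz. Sur le problème des moments. Troisième note. *Ark. Mat. Astr. Fys.* 17(16), 1923.

[12] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[13] M. Sharma and A. Deshpande. How far can fairness constraints help recover from biased data? arXiv:2312.10396, 2023.

## A Supplementary proofs

### A.1 The main theorem

**Proof of Lemma 1.** If $g$ vanishes on $\mathcal C$, take $\lambda=0$. Otherwise, let $R,S\in\mathcal C$ satisfy $g(S)<0<g(R)$. Their mixture with weights proportional to $1/g(R)$ and $-1/g(S)$ has $g=0$, so $\varphi$ is nonnegative there. By convexity of $\varphi$,
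$$\frac{\varphi(S)}{g(S)}\le\frac{\varphi(R)}{g(R)}.$$
The supremum $\lambda$ of the left side over all such $S$ is therefore finite, and it lies between the two sides for every such pair. Clearing denominators gives $\varphi\ge\lambda g$ wherever $g\ne0$. Where $g=0$, this inequality is the first assumption. ∎

**Proof of Theorem 4.** The left side of (2) differs from $-\widetilde p$ by an element of $\mathcal F^\perp$. So (2) says that $\Lambda-\widetilde p\in\mathcal N_{\mathcal C}(R^*)$ for some $\Lambda\in\mathcal F^\perp$. Since $\langle\Lambda,R^*\rangle=0$ by (A3), the cone condition on $\mathcal C$ is equivalent to
$$f\ge\langle\Lambda,\cdot\rangle\ \text{ on }\mathcal C\quad\text{for some }\Lambda\in\mathcal F^\perp. \tag{3}$$

**"If" direction.** Restricting (3) from $\mathcal R_0$ to its subset $\mathcal R\cap\mathcal F$ gives $f\ge0$ there.

**"Only if" direction.** The cone $\mathcal K=\{cS:c>0,\ S\in\mathcal R\}$ is convex by (A1). Hence $\mathcal R_0=\mathcal R\cap(\mathcal F-\mathcal K)$ is convex, and so are its slices
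$$\mathcal C_k=\{R\in\mathcal R_0:g_1(R)=\dots=g_k(R)=0\},\qquad 0\le k\le m.$$

Let $R\in\mathcal C_{k-1}$ have partner $S$, with $R+cS\in\mathcal F$. Then $R$ is a partner of $S$, and $g_j(S)=-g_j(R)/c$ for all $j$. Thus $S\in\mathcal C_{k-1}$, and $g_k$ either takes both signs on $\mathcal C_{k-1}$ or vanishes there.

Recovery says that $f\ge0$ on $\mathcal C_m=\mathcal R\cap\mathcal F$. For $k=m,\dots,1$ in turn, Lemma 1 provides $\lambda_k$ that takes us from
$$f-\sum_{j>k}\lambda_jg_j\ge0\ \text{ on }\mathcal C_k\qquad\text{to}\qquad f-\sum_{j\ge k}\lambda_jg_j\ge0\ \text{ on }\mathcal C_{k-1}.$$
We end with $f\ge\sum_j\lambda_jg_j$ on $\mathcal C_0=\mathcal R_0$. The right side is linear and vanishes on $\mathcal F$, so this is (3). ∎

### A.2 The counterexample

**Proof of Proposition 2.** Let $X\in[-1,1]$ and $A,Y\in\{0,1\}$, and put $\delta(t)=t^2(1-t^2)^2/16$. In both domains, let the density of $X$ given $A=a$ and $Y=y$ be
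$$\frac{1-x}{2}+(-1)^a\delta'(x)\quad\text{if }y=0,\qquad\qquad\frac{1+x}{2}\quad\text{if }y=1.$$
These are probability densities, because $\delta(\pm1)=0$ and
$$|\delta'(x)|=\tfrac18(1-x)(1+x)\,|x|\,|1-3x^2|\le\tfrac12(1-x).$$
Set $p^*_{a,y}=1/4$, $\widetilde p_{a,0}=1/6$ and $\widetilde p_{a,1}=1/3$. Let $\mathcal H$ consist of the finite mixtures of the rules $h_t=\mathbf 1\{X>t\}$ with $t\in[-1,1]$. These rules have profiles
$$R(h_t)_{a,0}=\frac{(1-t)^2}{4}-(-1)^a\delta(t),\qquad R(h_t)_{a,1}=\frac{(1+t)^2}{4}.$$

*Claim 1.* The set $\mathcal R$ is the convex hull of a compact curve in $\mathbb R^4$, so it is convex and compact. Assumption (A2) holds by construction. The target risk of $h_t$ is $(1+t^2)/4$, so the unique target minimizer is $R^*=R(h_0)$. All its entries equal $1/4$, which gives (A3). Since $P^*(Y=1\mid X=x)=(1+x)/2$, the rule $h_0$ is the Bayes classifier.

*Claim 2.* The disparity $R(h_t)_{1,0}-R(h_t)_{0,0}=2\delta(t)$ is nonnegative and vanishes only at $t=-1,0,1$. Hence the fair models are exactly the mixtures of $h_{-1}$, $h_0$ and $h_1$. We have
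$$f(R(h_t))=\frac t6+\frac{t^2}{4},$$
which equals $1/12$, $0$ and $5/12$ at these thresholds. So $R^*$ is the unique solution of (1).

*Claim 3.* Let $D$ be the derivative of $R(h_t)$ at $t=0$. Then $D_{a,0}=-1/2$ and $D_{a,1}=1/2$, so $D\in\mathcal F$. If $Z\in\mathcal N_{\mathcal R}(R^*)$, then $t\mapsto\langle Z,R(h_t)\rangle$ is maximized at $t=0$, so $\langle Z,D\rangle=0$. Hence the closure of $\mathcal N_{\mathcal R}(R^*)+\mathcal F^\perp$ is orthogonal to $D$. However,
$$\langle\Pi_{\mathcal F}(p^*-\widetilde p)-p^*,D\rangle=-\langle\widetilde p,D\rangle=-\tfrac16\ne0.\qquad∎$$

The profiles of $h_{-1}$ and $h_1$ span $\mathcal F$. The example is therefore unaffected if $\mathcal F^\perp$ is defined using only the attainable fair profiles.

### A.3 Consequences for the published condition

**Proof of Corollary 5.** The "if" direction always holds, so we consider the converse.

*Case 1.* The $(a,v)$ entry of $\sum_{j=0}^{K-1}R(h+j)$ is $\mathbb E[\sum_{y'}\ell(y',Y)\mid A=a,V=v]$. This equals $K-1$ for the 0–1 loss, and it depends only on $v$ when $V=Y$. So $R(h)+(K-1)S\in\mathcal F$, where $S\in\mathcal R$ is the average of $R(h+1),\dots,R(h+K-1)$. Thus $\mathcal R_0=\mathcal R$.

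*Case 2.* Let $R^\circ$ be a fair point of the relative interior, and let $R\in\mathcal R$. For small $\varepsilon>0$, the point $S=R^\circ+\varepsilon(R^\circ-R)$ lies in $\mathcal R$, and $R+S/\varepsilon=(1+1/\varepsilon)R^\circ\in\mathcal F$. Thus $\mathcal R_0=\mathcal R$.

*Case 3.* We run the induction of Theorem 4 on $\mathcal R$ in place of $\mathcal R_0$. This is justified by two facts about $\mathcal C=\operatorname{conv}E$ with $E$ finite.

First, for affine $\varphi$, Lemma 1 holds on $\mathcal C$ without its second assumption. Indeed, if that assumption fails, we may suppose after a change of sign that $g\ge0$ on $\mathcal C$ and that $g$ is positive somewhere on $E$. Let $\lambda$ be the minimum of $\varphi/g$ over $E\cap\{g>0\}$. Then $\varphi\ge\lambda g$ on $E$, and hence on $\mathcal C$.

Second, $\mathcal C\cap\{g=0\}$ is again the convex hull of a finite set. That set consists of $E\cap\{g=0\}$ and, for each pair in $E$ with opposite signs of $g$, their mixture with $g=0$. To see this, write a point of the slice as a convex combination of $E$. If it uses a point with $g\ne0$, it uses two points of opposite signs. Transfer as much of their weight as possible to their mixture, keeping the represented point fixed. This removes at least one of the two, and we repeat.

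*Case 4.* Take $\Lambda=\widetilde p-p^*$. Then $f(R)-\langle\Lambda,R\rangle=\langle p^*,R-R^*\rangle\ge0$ on $\mathcal R$. So (3) holds on $\mathcal R$, and recovery follows. ∎

**Proof of Proposition 6.** Since $R^*$ is fair, it minimizes the penalized risk if and only if
$$f+L|g_1|+\dots+L|g_m|\ge0\quad\text{on }\mathcal R. \tag{4}$$

**"If" direction.** We replace the terms $L|g_k|$ in (4), one at a time, by linear terms $-\lambda_kg_k$, keeping the inequality true. If $g_k$ does not take both signs on $\mathcal R$, the term already has this form there. Otherwise, apply Lemma 1 with $\varphi$ equal to the sum of all the other terms, which is convex and is nonnegative where $g_k=0$. After $m$ steps we have (3) on $\mathcal R$.

**"Only if" direction.** The functional $\langle\Lambda,\cdot\rangle$ in (3) vanishes on the common kernel of the $g_k$, so it equals $\sum_k\lambda_kg_k$ for some $\lambda_k$. Any $L\ge\max_k|\lambda_k|$ gives (4). ∎

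## B Continuous discriminative attributes

Appendix B of [9] states the theorem for general $\mathcal A$ and $\mathcal V$. There, profiles belong to the space $\mathcal S$ of bounded measurable functions on $\mathcal A\times\mathcal V$ with the sup norm, $\mathcal F$ is a subspace of $\mathcal S$, and the marginals act by integration. The normal cone and the annihilator $\mathcal F^\perp$ lie in the continuous dual of $\mathcal S$. In (2), $\Pi_{\mathcal F}$ is replaced by a projection along $\mathcal F^\perp$.

The equivalence of (2) and (3) holds as before, with $\Lambda$ continuous. Proposition 2 refutes this version of the published statement too, since finite attributes are a special case. Our proof carries over with Zorn's lemma in place of finite induction, although we need an additional hypothesis to make the multiplier continuous.

**Theorem 7.** *Assume (A1)–(A3).*

1. *FRM recovers $R^*$ if and only if $f\ge\Lambda$ on $\mathcal R_0$ for some linear functional $\Lambda$ on $\mathcal S$, not necessarily continuous, that vanishes on $\mathcal F$.*
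2. *The cone condition on $\mathcal R$ implies recovery. The converse holds if $\mathcal B+\mathcal F$ is a neighborhood of $0$ for some bounded $\mathcal B\subseteq\mathcal R$.*

**Proof.** Both sufficiency claims follow by restricting to $\mathcal R\cap\mathcal F$. Suppose now that FRM recovers $R^*$.

Consider the pairs $(\mathcal G,\Lambda)$ in which $\mathcal G\supseteq\mathcal F$ is a subspace, $\Lambda$ is linear on $\mathcal G$ and zero on $\mathcal F$, and $f\ge\Lambda$ on $\mathcal R_0\cap\mathcal G$. Order them by extension. The pair $(\mathcal F,0)$ qualifies, and so does the union of any nonempty chain. Hence there is a maximal pair $(\mathcal G,\Lambda)$.

Suppose that $e\in\mathcal S\setminus\mathcal G$. On $\mathcal G'=\mathcal G\oplus\mathbb Re$, let $g$ be the coefficient of $e$, and extend $\Lambda$ by $\Lambda(e)=0$. If $R\in\mathcal R_0\cap\mathcal G'$ has partner $S$, with $R+cS\in\mathcal F$, then $S\in\mathcal R_0\cap\mathcal G'$ and $g(S)=-g(R)/c$. Lemma 1 therefore gives $f\ge\Lambda+\lambda g$ on $\mathcal R_0\cap\mathcal G'$, which contradicts maximality. So $\mathcal G=\mathcal S$, and part 1 is proved.

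For part 2, let $R\in\mathcal R$. For small $\varepsilon>0$ we have $-\varepsilon R\in S+\mathcal F$ with $S\in\mathcal B$, so $S$ is a partner of $R$. Thus $\mathcal R_0=\mathcal R$, and the functional from part 1 satisfies $\Lambda\le\sup_{\mathcal B}f<\infty$ on $\mathcal B+\mathcal F$. A linear functional that is bounded above near $0$ is continuous, so (3) holds on $\mathcal R$. ∎
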